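\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal stopping of a L\'evy process with broken drift:\\ the critical break and problems with many bubbles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add integrable, centred L\'evy jumps to a Brownian motion whose drift changes at zero from $\mu_1$ to $\mu_2>\mu_1$, and stop the process with reward $(1+x)^+$. For $\mu_1\ge0$ and no jumps, Mordecki and Salminen showed that the continuation region is disconnected for some discounting parameter exactly when $\mu_2-\mu_1>1/2$, and that it has at most one bounded component. We prove that for $\mu_1\ge 0$ their criterion holds, with the same constant, for arbitrary downward jumps. We also find the critical constant when upward jumps are present and the downward jumps are absent or have a monotone density. Without a condition on the jumps there is no critical constant: for any $\mu_1<\mu_2$, however close, and any $n$, suitable compound Poisson jumps and discounting produce at least $n$ bounded components. Downward jumps suffice for this if $\mu_1<0$, or if $\mu_2$ is large in terms of $n$ and $\mu_1$.
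\end{abstract}

\section{Introduction}

{\bf 1.1 Motivation.}
A discontinuity in the drift can split the continuation region of a stopping problem even when the reward is linear. Mordecki and Salminen \cite{MS} analysed Brownian motion with drift $\mu_1\ge0$ to the left of the origin and $\mu_2>\mu_1$ to the right, with reward $(1+x)^+$. They reached two conclusions. First, a bounded component of the continuation region, which they call a \emph{bubble}, occurs for some discounting parameter if and only if $\mu_2-\mu_1>1/2$ (their Propositions 5 and 8). Second, there is never more than one bubble, and it sits at the break (their Proposition 6).

We ask how much of this survives when the process may jump. Centred jumps leave the mean drift unchanged, and with a constant drift they never create a bubble. Every bubble found below therefore owes its existence to the break.

\smallskip\noindent
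{\bf 1.2 The process and the optimal stopping problem.}
Let $\Pi$ be a measure on $\R\setminus\{0\}$ with $\int(|y|\wedge y^2)\,\Pi(dy)<\infty$. Let $J$ be the purely discontinuous L\'evy martingale with L\'evy measure $\Pi$, and $B$ an independent Brownian motion. Consider
\begin{equation}\label{sde}
X_t=x+\int_0^t\mu(X_s)\,ds+B_t+J_t,\qquad
\mu(x)=\begin{cases}\mu_1,&x<0,\\ \mu_2,&x\ge0,\end{cases}
\end{equation}
where $\delta:=\mu_2-\mu_1>0$. By Girsanov's theorem, (\ref{sde}) has a solution which is unique in law and strong Markov. For $r>0$ and $g(x)=(1+x)^+$ put
\begin{equation}\label{osp}
V_r(x)=\sup_\tau\E_x\big[e^{-r\tau}g(X_\tau)\big],
\end{equation}
where the supremum is over stopping times and discounted quantities are zero on $\{\tau=\infty\}$. The stopping set is ${\bf S}(r)=\{V_r=g\}$, and the continuation set ${\bf C}(r)$ is its complement. The problem is \emph{one-sided} if ${\bf S}(r)=[c,\infty)$ for some $c$.

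\smallskip\noindent
{\bf 1.3 References.}
Bubbles caused by an exceptional point were found for skew Brownian motion by Alvarez and Salminen \cite{AS}, and for oscillating Brownian motion in \cite{MS2}. Diffusions with generalised drift are treated by Zervos et al.\ \cite{ZRLB}. Recently Maeda \cite{Ma} showed, for geometric multi-skew Brownian motion, that there are at most as many waiting intervals as upward skew points. In all these papers the paths are continuous.

For a constant drift, (\ref{osp}) is solved by the method of Darling, Liggett and Taylor \cite{DLT}; see \cite{Mo,KS} for L\'evy processes. Processes such as (\ref{sde}) are known as refracted L\'evy processes \cite{KL}. They have been studied extensively as optimally controlled processes, see e.g.\ \cite{NPY}, but we know of no earlier analysis of the shape of ${\bf C}(r)$ for them.

The closest analogue is de Finetti's dividend problem. There, a non-monotone jump density can make a band strategy optimal \cite{AM}, and optimality of a single barrier is proved under shape conditions on the L\'evy measure \cite{Lo,Re}. Both facts guided the present work. The function $\psi$ of Section \ref{sec:sn} is the one used by Renaud \cite{Re}, who assumes a log-convex tail. In our problem it turns out that no shape condition is needed for downward jumps.

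\smallskip\noindent
{\bf 1.4 Present study.}
Suppose that $\mu_1\ge0$ and that one of the following holds:
\begin{description}
\item[(A)] there are no upward jumps, i.e.\ $\Pi(0,\infty)=0$;
\item[(B)] on $(-\infty,0)$ the measure $\Pi$ has a non-decreasing density $\pi$, possibly zero.
\end{description}
Theorem \ref{main1} gives a constant $\delta^*\ge1/2$ such that a bubble occurs for some $r$ if and only if $\delta>\delta^*$. Under (A), $\delta^*=1/2$ whatever $\Pi$ is.

Theorem \ref{main2} shows the limits of this result. With unrestricted two-sided jumps, or with downward jumps and $\mu_1<0$, every break can produce arbitrarily many bubbles, none of which contains the break. The bound of one bubble also fails under (A) with $\mu_1\ge0$, once the break is large. The idea is to make the value function almost discontinuous at the origin. Each downward jump size then reproduces this step at a distance.

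Section \ref{sec:pre} collects the tools and the solution for constant drift. Section \ref{sec:sn} contains the main estimate for downward jumps. The critical break is found in Section \ref{sec:sol}, and the examples are constructed in Section \ref{sec:many}.

\section{Preliminary results}\label{sec:pre}

The generator of $X$ is
$$
Lw(x)=\tfrac12w''(x)+\mu(x)w'(x)+\int\big(w(x+y)-w(x)-yw'(x)\big)\Pi(dy).
$$
We write $L_i$ for the same operator with $\mu$ replaced by the constant $\mu_i$. Let $\D$ be the class of $C^1$ functions with a bounded Lipschitz derivative. The variable $\sup_te^{-rt}|X_t|$ is integrable, $e^{-rt}X_t\to0$, and $X$ spends no time in Lebesgue null sets. Hence It\^o's formula gives, for $w\in\D$ and any stopping time $\sigma$,
\begin{equation}\label{dynkin}
\E_x\big[e^{-r\sigma}w(X_\sigma)\big]=w(x)+\E_x\int_0^\sigma e^{-rt}(L-r)w(X_t)\,dt .
\end{equation}

The function $V_r$ is positive and grows at most linearly. It is lower semicontinuous: after Girsanov's transformation, the payoff of each bounded stopping time of $B+J$ is lower semicontinuous in $x$ by Fatou's lemma. So ${\bf S}(r)$ is closed. By the general theory \cite[Chapter 3]{Sh}, the entrance time $\tau^*$ of ${\bf S}(r)$ is optimal, so that ${\bf S}(r)\ne\emptyset$, and
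\begin{equation}\label{super}
V_r(x)\ge\E_x\big[e^{-r\sigma}V_r(X_\sigma)\big],\quad\text{with equality if }\sigma\le\tau^*.
\end{equation}

\begin{proposition}\label{comp}
Let $w\in\D$.
\begin{description}
\item[(a)] If $w\ge g$ and $(L-r)w\le0$ a.e., then $V_r\le w$.
\item[(b)] If $(L-r)w\ge0$ a.e.\ in an open set $O$ and $w\le V_r$ outside $O$, then $V_r\ge w$. If moreover $(L-r)w>0$ a.e.\ in $O$, then $V_r>w$ in $O$.
\end{description}
\end{proposition}
\begin{proof}
For (a) use (\ref{dynkin}) with arbitrary $\sigma$. For (b) use (\ref{dynkin}) and (\ref{super}) with the exit time from $O$.
\end{proof}

From here to the end of Section \ref{sec:sol} we assume $\mu_1\ge0$. Let $Z_t=\mu_1t+B_t+J_t$, and let $M_r$ be the supremum of $Z$ up to an independent exponential time of rate $r$. The function $m(r)=\E M_r$ is continuous and strictly decreasing, from $\infty$ to $0$. Define $r_1$ by $m(r_1)=1$.

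We need the following facts from fluctuation theory \cite[Chapters III and VI]{Be}. Since $Z$ has a Brownian component, its ascending ladder height process has positive drift. Thus
$$
\E e^{-\theta M_r}=\Big(1+\beta\theta+\int_0^\infty(1-e^{-\theta y})\Lambda(dy)\Big)^{-1}
$$
for some $\beta>0$ and some measure $\Lambda$, with $\Lambda=0$ under (A). Moreover, $M_r$ has a bounded continuous density $p_r$ on $[0,\infty)$ with $p_r(0)=1/\beta$. As $m(r)=\beta+\int y\Lambda(dy)$, the constant
\begin{equation}\label{dstar}
\delta^*:=\tfrac12\,p_{r_1}(0)
\end{equation}
satisfies $\delta^*\ge1/2$, with equality under (A).

Put $c_0=c_0(r)=m(r)-1$ and
$$
F_r(x)=\E(x-c_0+M_r)^+,\qquad N_r(x)=F_r(x)-(1+x)=\E(c_0-x-M_r)^+ .
$$
Then $F_r$ is non-decreasing, $N_r$ is non-increasing, $F_r>g$ on $(-\infty,c_0)$ and $F_r=g$ on $[c_0,\infty)$. Also $F_r''(x)=p_r(c_0-x)$ for $x<c_0$, so $F_r\in\D$.

\begin{proposition}\label{unbroken}
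$F_r$ is the value function for the constant drift $\mu_1$, and $V_r\ge F_r$. Furthermore, $(L_1-r)F_r=0$ on $(-\infty,c_0)$, while
\begin{equation}\label{LF}
(L_1-r)F_r(x)=\mu_1-r(1+x)+\int N_r(x+y)\Pi(dy),\qquad x>c_0 .
\end{equation}
The right-hand side tends to $-p_r(0)/2$ as $x\downarrow c_0$.
\end{proposition}
\begin{proof}
The first claim is classical \cite{DLT,KS}. Indeed, $F_r$ is $r$-excessive for $Z$, being an expected supremum, and by lack of memory it is the payoff of stopping at the first passage over $c_0$. The latter property also gives $(L_1-r)F_r=0$ below $c_0$. Formula (\ref{LF}) is a direct computation, and the limit follows because $(L_1-r)F_r-\frac12F_r''$ is continuous. Finally, $LF_r\ge L_1F_r$, so Proposition \ref{comp}(b) with $O=(-\infty,c_0)$ gives $V_r\ge F_r$.
\end{proof}

\section{Broken drift with downward jumps}\label{sec:sn}

In this section we assume (A) and $r<r_1$. Let
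$$
\kappa(\theta)=\tfrac12\theta^2+\int(e^{\theta y}-1-\theta y)\Pi(dy),
$$
and let $\Phi>0$ solve $\kappa(\Phi)+\mu_1\Phi=r$. Then $M_r$ is exponential with mean $1/\Phi$, so $\Phi<1$.

Let $W$ be the $r$-scale function of $\mu_2t+B_t+J_t$; see \cite{KKR}. It vanishes on $(-\infty,0]$, is continuous and non-decreasing, and grows exponentially. It is $C^1$ on $(0,\infty)$ with $W'(0+)=2$. Its Laplace transform is $1/(\kappa(\theta)+\mu_2\theta-r)$ for those $\theta>0$ at which the denominator is positive. At $\theta=\Phi$ the transform equals $1/(\delta\Phi)$. Hence
$$
\psi(x):=\delta\Phi\int_0^\infty e^{-\Phi y}W(x+y)\,dy
$$
equals $e^{\Phi x}$ for $x\le0$. It is $C^1$, it is $C^2$ away from $0$, it grows exponentially, and
\begin{equation}\label{psi}
\psi'=\Phi\psi-\delta\Phi W,\qquad \psi''\le\Phi\psi'\quad(x\neq0).
\end{equation}
Moreover $(L-r)\psi=0$ away from $0$. For $x<0$ this is the definition of $\Phi$. For $x>0$ it holds because $W$ is $r$-harmonic on $(0,\infty)$ for the process with drift $\mu_2$; see \cite[Section 3]{Re}.

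Let $c$ be the smallest maximiser of $(1+x)/\psi(x)$. Since $\Phi<1$, this ratio has a positive derivative on $[-1,0]$, and so $c>0$. Our candidate for $V_r$ is
\begin{equation}\label{cand}
w(x)=\begin{cases}(1+c)\,\psi(x)/\psi(c),&x\le c,\\ 1+x,&x\ge c.\end{cases}
\end{equation}
By the choice of $c$ we have $w\in\D$, $w>g$ on $(-\infty,c)$, and $w''(c-)\ge0$.

The difficulty is that $w'$ may exceed $1$. The gain from jumping back into $(-\infty,c)$ may then grow as the starting point moves to the right. The next estimate bounds the excess slope by exactly the integrand of $\kappa(\Phi)$.

\begin{proposition}\label{slope}
Let $q(s)=e^{-\Phi s}-1+\Phi s$. Then $w'(x)\le1+q(c-x)$ for all $x\le c$.
\end{proposition}
\begin{proof}
Put $v(x)=1+q(c-x)=e^{\Phi(x-c)}+\Phi(c-x)$.

We start at the break. By (\ref{psi}), $e^{-\Phi x}w'(x)$ is non-increasing on $(-\infty,c]$. Since $w'(c)=1$, we get $w'(x)\ge e^{\Phi(x-c)}$ there. Therefore
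$$
w(0)=1+c-\int_0^cw'(x)\,dx\le1+\frac{q(c)}\Phi,
\qquad w'(0)=\Phi w(0)\le1+q(c).
$$
On $(-\infty,0]$ the function $w'$ increases and $v$ decreases. Hence $w'\le v$ on this half-line.

On $(0,c)$ we use the maximum principle. For $x\le c$,
\begin{equation}\label{barrier}
(L_2-r)v(x)=\delta\Phi e^{\Phi(x-c)}-\mu_2\Phi-r\Phi(c-x)\le-\mu_1\Phi\le0 .
\end{equation}
For $0<h<c$ and $x\le c-h$ let
$$
Q_h(x)=w(x+h)-w(x)-\int_0^hv(x+s)\,ds .
$$
This function tends to $-\infty$ at $-\infty$. On $(0,c-h)$ it is $C^2$ and satisfies $(L_2-r)Q_h\ge0$. At a positive global maximum located in $(0,c-h)$ we would have $(L_2-r)Q_h\le-rQ_h<0$, which is impossible. Thus
$$
Q_h\le\max\Big\{0,\ \sup_{x\le0}Q_h(x),\ Q_h(c-h)\Big\}.
$$
The right-hand side is $o(h)$, because $w'-v$ is continuous, non-positive on $(-\infty,0]$, and zero at $c$. Divide by $h$ and let $h\downarrow0$.
\end{proof}

\section{Solution of the optimal stopping problem}\label{sec:sol}

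We treat the cases $r<r_1$ and $r\ge r_1$ separately. In the first case the size of the break plays no role.

\begin{proposition}\label{smallA}
Under {\rm(A)}, the problem is one-sided for every $r<r_1$, and $V_r$ is given by (\ref{cand}).
\end{proposition}
\begin{proof}
As there are no upward jumps, $(L-r)w=0$ a.e.\ on $(-\infty,c)$. By Proposition \ref{comp} it is enough to show that $H:=(L-r)w\le0$ on $(c,\infty)$. With $U(x)=w(x)-(1+x)$ we have
$$
H(x)=\mu_2-r(1+x)+\int U(x+y)\Pi(dy),\qquad H(c+)=-\tfrac12w''(c-)\le0 .
$$
Let $y<0$. By Proposition \ref{slope}, and since $U'=0$ above $c$, we have $U'\le q(|y|)$ on $[c+y,\infty)$. Consequently, for $x>c$,
$$
\frac{H(x)-H(c+)}{x-c}\le\int q(|y|)\Pi(dy)-r=\kappa(\Phi)-\tfrac12\Phi^2-r=-\mu_1\Phi-\tfrac12\Phi^2<0 .\qedhere
$$
\end{proof}

\begin{proposition}\label{smallB}
Under {\rm(B)}, the problem is one-sided for every $r<r_1$.
\end{proposition}
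\begin{proof}
Since $V_r\ge F_r$, the point $z=\min{\bf S}(r)$ satisfies $z\ge c_0(r)>0$. Put $U(x)=V_r(x)-(1+x)\ge0$ and $f(x)=\mu(x)-r(1+x)$. By (\ref{dynkin}) and (\ref{super}),
\begin{equation}\label{dpp}
U(x)\ge\E_x\Big[\int_0^\sigma e^{-rt}f(X_t)\,dt+e^{-r\sigma}U(X_\sigma)\Big],
\end{equation}
with equality if $\sigma\le\tau^*$. Let $x>z$, let $T$ be the entrance time of $(-\infty,z]$, and let $\sigma\le T$. The event $X_\sigma<z$ can only occur through a jump. By the compensation formula, the right-hand side of (\ref{dpp}) equals
$$
\E_x\Big[\int_0^\sigma e^{-rt}\tilde f(X_t)\,dt+e^{-r\sigma}U(X_\sigma){\bf 1}_{\{X_\sigma>z\}}\Big],
$$
where
$$
\tilde f(x)=f(x)+\int_{-\infty}^zU(y)\pi(y-x)\,dy .
$$
By (B), $\tilde f$ is decreasing on $(z,\infty)$. If $\tilde f\le0$ there, the choice $\sigma=T\wedge\tau^*$ gives $U(x)\le0$, and we are done.

Otherwise $\tilde f\ge\gamma>0$ on some interval $I=(z,z+\eta)$. Let $\sigma$ be the exit time from $I$ and put $G(x)=\E_x\int_0^\sigma e^{-rt}dt$. Then $U\ge\gamma G$ on $I$. Choose a bounded $\zeta\in\D$ which is positive on $I$, non-positive elsewhere, and has $\zeta'(z)>0$. By (\ref{dynkin}), $\zeta\le KG$ on $I$ for some constant $K$. Thus $U\ge(\gamma/K)\zeta^+$ everywhere.

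Started from $z$, the variable $(X_t-z)/\sqrt t$ converges in law to a standard normal as $t\downarrow0$. Hence $\E_zU(X_t)\ge\gamma'\sqrt t$ for some $\gamma'>0$ and all small $t$. In (\ref{dpp}) with $x=z$ and $\sigma=t$, the integral is $O(t)$. So $U(z)>0$, contradicting $z\in{\bf S}(r)$.
\end{proof}

For $r\ge r_1$ we have $c_0(r)\le0$, and we define
$$
D(r)=r-\mu_1-\int N_r(y)\Pi(dy)=-(L_1-r)F_r(0+).
$$
The function $N_r$ is continuous in $r$. It is non-increasing in $r$ because $F_r$ is a value function. So $D$ is continuous and increases strictly to $\infty$ on $[r_1,\infty)$. By Proposition \ref{unbroken}, $D(r_1)=\delta^*$. The next result needs neither (A) nor (B).

\begin{proposition}\label{large}
If $r\ge r_1$ and $\delta\le D(r)$, then $V_r=F_r$. If $\delta>\delta^*$ and $r_2>r_1$ solves $D(r_2)=\delta$, then ${\bf C}(r)$ has a bubble for all $r<r_2$ sufficiently close to $r_2$.
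\end{proposition}
\begin{proof}
By Proposition \ref{unbroken} and the monotonicity of $N_r$ in $x$,
\begin{equation}\label{three}
(L-r)F_r(x)\le\begin{cases}0,&x<c_0(r),\\ -r(x-c_0(r)),&c_0(r)<x<0,\\ \delta-D(r)-rx,&x>0.\end{cases}
\end{equation}
The first claim now follows from Proposition \ref{comp}(a) and $V_r\ge F_r$.

For the second, put $z=c_0(r_2)<0$. Choose a smooth $\chi\colon\R\to[0,1]$ which equals $1$ on $(-\infty,3z/4]\cup[z/4,1]$ and vanishes at $z/2$ and on $[2,\infty)$. Let $r<r_2$ be close to $r_2$, so that $c_0(r)\le 7z/8$. There are constants $\gamma,K>0$, independent of $r$, such that a.e.
\begin{align*}
(L-r)F_r&\le-\gamma,&(L-r)\chi&\le K&&\text{on }\{\chi<1\},\\
(L-r)F_r&\le\delta-D(r),&(L-r)\chi&\le-r&&\text{on }\{\chi=1\}.
\end{align*}
Here the left column comes from (\ref{three}), and the last inequality holds because $1$ is the maximum of $\chi$. As soon as $\delta-D(r)\le r\gamma/K$, Proposition \ref{comp}(a) gives $V_r\le F_r+(\gamma/K)\chi$. Hence $z/2$ and $2$ belong to ${\bf S}(r)$.

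On the other hand, $(L-r)F_r(0+)=\delta-D(r)>0$. By Proposition \ref{comp}(b), $V_r>F_r=g$ on some interval $(0,\eta)$.
\end{proof}

Propositions \ref{smallA}--\ref{large} together give our first main result.

\begin{theorem}\label{main1}
Let $0\le\mu_1<\mu_2$, assume {\rm(A)} or {\rm(B)}, and let $\delta^*\ge1/2$ be given by (\ref{dstar}).
\begin{description}
\item[(i)] If $\mu_2-\mu_1\le\delta^*$, the problem is one-sided for every $r>0$.
\item[(ii)] If $\mu_2-\mu_1>\delta^*$, the problem is one-sided for $r<r_1$ and for $r\ge r_2$, and there is a bubble for all $r$ in some interval $(r_2-\eta,r_2)$.
\end{description}
Under {\rm(A)}, $\delta^*=1/2$. If there are no downward jumps, $\delta^*=r_1-\mu_1$.
\end{theorem}

For $\Pi=0$ we get $r_1=\mu_1+1/2$ and $r_2=\mu_2$, in agreement with \cite{MS}.

\section{Problems with many bubbles}\label{sec:many}

We now drop the assumption $\mu_1\ge0$. The examples are obtained by vanishing viscosity. We solve a stopping problem without Brownian part, and then show that its bubbles persist.

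Fix $d_1<d_2$, constants $a,k\ge0$, and a finite, compactly supported measure $\nu$ on $(0,\infty)$. Let $d(x)=d_1$ for $x<0$ and $d(x)=d_2$ for $x\ge0$. Define
$$
\A_0u(x)=d(x)u'(x)+\int\big(u(x-y)-u(x)\big)\nu(dy)-u(x),\qquad \A u=\A_0u+a .
$$
We call $u$ a \emph{solution} if the following hold.
\begin{description}
\item[(U1)] $u$ is non-decreasing, $u(x)\ge(k+x)^+$, and $u(x)-x^+$ is bounded. It is Lipschitz on $(-\infty,0)$ and on $[0,\infty)$, and it is continuous at $0$ unless $d_1<0<d_2$.
\item[(U2)] The set $\Gamma=\{x\colon u(x)=k+x\}$ is at positive distance from $0$, and $\A u=0$ a.e.\ outside $\Gamma$.
\item[(U3)] $\A u\le0$ a.e.
\end{description}
A solution has $n$ \emph{stable bubbles} if there are points $0<x_0<\dots<x_{2n}$ and $\gamma>0$ such that $x_i\notin\Gamma$ for odd $i$, while for even $i$ some neighbourhood of $x_i$ lies in $\Gamma$ and $\A u\le-\gamma$ a.e.\ in it.

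Next consider a family of problems (\ref{osp}), indexed by $\eps\downarrow0$. We rescale space and time linearly so that the discounting parameter is $1$ and the reward is a multiple of $(k_\eps+x)^+$. Let $Y^\eps$ be the rescaled process and $L_\eps$ its generator. We say that the family \emph{approximates} $\A$ if $k_\eps\to k$, if $\E_x\int_0^\infty e^{-t}|Y^\eps_t|\,dt$ stays bounded for each $x$, and if
\begin{equation}\label{approx}
-K\eps(1+|x|)\le(L_\eps-1)w(x)-\A w(x)\le K\eps
\end{equation}
for all smooth $w$ with $w-x^+$, $w'$ and $w''$ bounded. The constant $K$ may depend on these three bounds.

\begin{proposition}\label{stable}
Suppose that there is a solution with $n$ stable bubbles and that the family approximates $\A$. Then, for all small $\eps$, the problem has at least $n$ bubbles contained in $(0,\infty)$.
\end{proposition}
\begin{proof}
Let $\phi$ be a smooth probability density supported in $(0,\eta)$, with mean $\eta/2$. Put $u^\pm(x)=\int u(x\pm z)\phi(z)\,dz$. We claim that
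\begin{equation}\label{moll}
\A u^+(x)\le\int\A u(x+z)\phi(z)\,dz,\qquad \A u^-(x)\ge\int\A u(x-z)\phi(z)\,dz .
\end{equation}
Only the drift term needs attention. The Lipschitz part of $u$ obeys the inequalities because $u'\ge0$ and $d$ is non-decreasing. A jump of $u$ at $0$ contributes to $(u^+)'(x)$ only for $x<0$, where $d=d_1<0$. It contributes to $(u^-)'(x)$ only for $x>0$, where $d=d_2>0$. This proves (\ref{moll}).

\emph{The even points are stopping points.} Take a smooth $\chi\colon\R\to[0,1]$, equal to $1$ at the even points and compactly supported in their neighbourhoods within $(0,\infty)$. Put
$$
w=u^++\eta-\alpha\chi,\qquad \alpha=3\eta/2+k-k_\eps .
$$
For small $\eps$ we have $\alpha\in[\eta,2\eta]$. Also $u^+\ge k+x+\eta/2$, with equality on the support of $\chi$ when $\eta$ is small. Hence $w\ge(k_\eps+x)^+$, with equality at the even points.

Off the support of $\chi$ we have $\A_0\chi\ge0$, so $\A w\le-\eta$ by (\ref{moll}). On the support, $\A w\le-\gamma-\eta+2\eta\sup|\A_0\chi|$, which is at most $-\eta$ for small $\eta$. Fix such an $\eta$. By (\ref{approx}), $(L_\eps-1)w\le0$ for small $\eps$, and Proposition \ref{comp}(a) applies.

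\emph{The odd points are continuation points.} Let $\tau$ be the entrance time of $Y^\eps$ into the closed $\eta$-neighbourhood of $\Gamma$. Outside this set, $\A u^-\ge0$ by (\ref{moll}). Inside it, $u^-\le k+x+K'\eta$ for small $\eta$, with $K'$ independent of $\eta$. By (\ref{dynkin}) and (\ref{approx}),
$$
\liminf_{\eps\downarrow0}\E_x\big[e^{-\tau}(k_\eps+Y^\eps_\tau)^+\big]\ge u^-(x)-K'\eta .
$$
At an odd point $x_i$ the right-hand side tends to $u(x_i)>k+x_i$ as $\eta\downarrow0$.
\end{proof}

The solutions with $n$ stable bubbles come from a sawtooth. Given $\lambda,c,\ell>0$, put $\rho=1+\lambda$ and
\begin{equation}\label{nu}
\nu(\{y_j\})=\lambda/n,\qquad y_j=c+(j-\tfrac14)\ell,\qquad j=1,\dots,n,
\end{equation}
with no other mass. Let
$$
s(t)=\#\{j\in\{1,\dots,n\}\colon j-\tfrac14\le t\}-t .
$$

\begin{proposition}\label{saw}
Let the data depend on $\lambda\downarrow0$ in such a way that $\ell\to0$, $\ell/c\to0$, and $d_2$ stays above a positive constant. Let $u_0$ satisfy {\rm(U1)} and {\rm(U2)}, with $\A u_0\le0$ a.e.\ on $(-\infty,c)$ and $u_0(x)=k+x$ on $[c,\infty)$. Assume that $H=\A u_0$ satisfies:
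\begin{description}
\item[(H1)] $H(c+\ell t)/\ell\to s(t)$ boundedly on $(0,n+1]$, and locally uniformly away from the jumps of $s$;
\item[(H2)] $H\le0$ on $(c,c+\ell/2]$, and $H(x)\le c-x+(n+\frac12)\ell$ for all $x>c$.
\end{description}
Then for small $\lambda$ there is a solution with $n$ stable bubbles.
\end{proposition}
\begin{proof}
Put $b=0$ on $(-\infty,c)$ and
\begin{equation}\label{b}
b(x)=\sup_{z\ge x}\frac1{d_2}\int_x^ze^{-\rho(y-x)/d_2}H(y)\,dy,\qquad x\ge c .
\end{equation}
By (H1) and (H2), $b=0$ on $[c+(n+1)\ell,\infty)$ and $0\le b=O(\ell^2)$.

Let $G$ be a primitive of $e^{-\rho y/d_2}H(y)/d_2$. Then $e^{-\rho x/d_2}b(x)=\sup_{z\ge x}G(z)-G(x)$. The supremum is non-increasing in $x$, and locally constant where $b>0$. So $b$ is Lipschitz on $[c,\infty)$, and a.e.\ there
\begin{equation}\label{vi}
d_2b'-\rho b+H\le0,\quad\text{with equality where }b>0 .
\end{equation}

We now locate zeros of $b$. The function $\Sigma(t)=\int_0^ts$ satisfies
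$$
\Sigma(j+\theta)=-j/4-\theta^2/2,\qquad 0\le\theta\le3/4,\quad j=0,\dots,n.
$$
For $j<n$ it increases on $[j+3/4,j+1]$ to the value $-(j+1)/4$, and beyond $n$ it decreases. Let $x=c+\ell t_0$, where either $t_0\in[j+0.4,j+0.6]$ or $t_0=j=0$. Write $z=c+\ell t$ in (\ref{b}).
\begin{itemize}
\item For $t\le j+0.7$ the integrand is non-positive, by (H1) and (H2).
\item For $j+0.7\le t\le n+1$ the integral equals $\ell^2(\Sigma(t)-\Sigma(t_0)+o(1))$ uniformly. This is negative, since $\Sigma(t)-\Sigma(t_0)\le-0.245+0.18$.
\item Beyond $t=n+1$ the integrand is negative.
\end{itemize}
Hence $b(x)=0$. In particular $b$ is continuous at $c$.

Let $u=u_0+b$. Where $b>0$, (\ref{vi}) gives $b'\ge-H/d_2\ge-O(\ell)$, so $u$ is non-decreasing. Below $c$ we have $\A u=\A u_0$. Above $c$,
$$
\A u(x)=H(x)+d_2b'(x)-\rho b(x)+\int b(x-y)\nu(dy).
$$
The last term vanishes for $x\le2c$, a range which contains the support of $b$. For $x>2c$, (H2) gives $\A u\le-c+O(\ell)<0$. Thus $u$ is a solution.

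Near the points $x_{2j}=c+(j+\frac12)\ell$ we have $b=0$ and $\A u=H\le-\ell/4$. Near the points $x_{2j-1}=c+(j-\frac18)\ell$ we have $H>0$, so $b>0$.
\end{proof}

We can now prove the second main result.

\begin{theorem}\label{main2}
Let $n\ge1$.
\begin{description}
\item[(i)] For any real $\mu_1<\mu_2$ there are $r>0$ and a finitely supported $\Pi$ such that ${\bf C}(r)$ has at least $n$ bubbles contained in $(0,\infty)$. If $\mu_1<0$, then $\Pi$ can be chosen without upward jumps.
\item[(ii)] For any $\mu_1$ and all sufficiently large $\mu_2$, the same conclusion holds with a finitely supported $\Pi$ without upward jumps.
\end{description}
\end{theorem}
\begin{proof}
(i) We arrange that between jumps the process drifts away from the origin on both sides. Choose $d_1<0<d_2$ with $d_2-d_1=\delta$, and $a\ge0$ with $a+d_1>\mu_1$. If $\mu_1<0$ we can take $d_1>\mu_1$ and $a=0$, and we do so. Put $k=0$ and
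$$
c=a+\frac{d_2}\rho,\qquad\Delta=\frac{d_2}\rho e^{-\rho c/d_2},\qquad\ell=\frac{\lambda\Delta}n,
$$
and let $\nu$ be given by (\ref{nu}). Define $u_0=a+v$, where
$$
v(x)=\begin{cases}0,&x<0,\\ \Delta e^{\rho x/d_2},&0\le x\le c,\\ x-a,&x\ge c.\end{cases}
$$
This function has a step of height $\Delta$ at $0$. It is strictly convex on $[0,c]$ and $C^1$ at $c$, so $u_0(x)>x$ for $x<c$. Since all $y_j>c$, we have $\A u_0=0$ a.e.\ on $(-\infty,c)$. For $x>c$,
$$
H(x)=-\rho(x-c)+\frac\ell\Delta\sum_{j=1}^nv(x-y_j).
$$
For $z\ge0$ we have $\Delta\le v(z)\le\Delta+z$, and $\ell/\Delta=\lambda/n\to0$. This gives (H1). It also gives $H(x)\le c-x+n\ell$, and (H2) follows.

Fix $\lambda$ so small that Proposition \ref{saw} applies and
$$
a':=a+d_1-\mu_1-\int y\,\nu(dy)>0 .
$$
Let $\Pi_\eps$ have mass $\lambda/n$ at each $-y_j$, mass $a\eps$ at $1/\eps$, and mass $a'\eps$ at $-1/\eps$. Then $\int y\,\Pi_\eps(dy)=\mu_1-d_1=\mu_2-d_2$.

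Take $r=\eps$ and $\Pi(E)=\eps\,\Pi_\eps(\eps E)$, and set $Y^\eps_t=\eps X_{t/\eps}$. The rescaled problem has discounting parameter $1$ and reward $\eps^{-1}(\eps+x)^+$. Its generator is
$$
L_\eps w(x)=\tfrac\eps2w''(x)+d(x)w'(x)+\int\big(w(x+y)-w(x)\big)\Pi_\eps(dy).
$$
Therefore
\begin{align*}
(L_\eps-1)w-\A w=\tfrac\eps2w''&+a\big[\eps\big(w(x+1/\eps)-w(x)\big)-1\big]\\
&+a'\big[\eps\big(w(x-1/\eps)-w(x)\big)\big].
\end{align*}
For $w=x^+$ both brackets lie in $[-\eps|x|,0]$, and adding a bounded function to $w$ changes them by $O(\eps)$. So (\ref{approx}) holds. The moment condition holds because $\int|y|\,\Pi_\eps(dy)$ does not depend on $\eps$. Proposition \ref{stable} completes the proof of (i).

\smallskip
(ii) Here a steep ramp replaces the step. Put $k=1$, $a=0$, $c=\lambda$ and $\ell=\lambda^3/(2n)$, and let $\nu$ be given by (\ref{nu}). Let
$$
d_1=\int y\,\nu(dy)\sim\lambda^2,\qquad d_2=1+c+d_1 .
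$$
Then $f:=\A(1+x)$ equals $-(1+x)$ for $x<0$ and $c-x$ for $x\ge0$. We take $u_0=1+x+U_1+U_2$, with $U_1$ and $U_2$ as follows.

Let $\theta>0$ solve $\int(e^{-\theta y}-1+\theta y)\nu(dy)=1$. Since $\theta d_1\ge1$, the point $c_1=1/\theta-1$ is less than $-3/4$ for small $\lambda$. Put
$$
U_1(x)=\theta^{-1}e^{\theta(x-c_1)}-(1+x)\quad\text{for }x\le c_1,\qquad U_1(x)=0\quad\text{for }x\ge c_1.
$$
This function is $C^1$, non-negative and non-increasing. The expression $\A(1+x+U_1)$ vanishes on $(-\infty,c_1]$ and is decreasing on $[c_1,0)$. It equals $f$ for $x>-1/2$, because all $y_j<1/4$.

To define $U_2$, solve $d(x)U_2'=\rho U_2-f$ backwards from $U_2(c)=0$ until the solution returns to zero at a point $-\omega$. Put $U_2=0$ outside $[-\omega,c]$. On $[0,c]$,
$$
U_2(x)=\frac1{d_2}\int_x^ce^{-\rho(z-x)/d_2}(c-z)\,dz .
$$
Hence $-c\le U_2'\le0$ there, and $\Delta:=U_2(0)\sim\lambda^2/2$. To the left of $0$ we have $U_2'\ge1/(2d_1)$ as long as $U_2\ge0$ and $x>-1/2$. So $0<\omega\le2d_1\Delta=O(\lambda^4)=o(\ell)$.

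In particular, jumps from points $x\le c$ miss the support of $U_2$. It follows that $\A u_0=0$ a.e.\ on $(-\omega,c)$, that $\A u_0\le0$ a.e.\ on $(-\infty,c)$, and that (U1) and (U2) hold. For $x>c$,
$$
H(x)=c-x+\frac\lambda n\sum_{j=1}^nU_2(x-y_j).
$$
We have $0\le U_2\le\Delta$ and $\lambda\Delta/(n\ell)\to1$. Moreover $U_2(z)/\Delta\to1$ uniformly for $0\le z\le(n+1)\ell$. Together with $\omega=o(\ell)$, these facts give (H1) and (H2). Fix $\lambda$ so that Proposition \ref{saw} applies.

Now take $r=\mu_2/(1+c)$ and $\eps=1/r$. Let $\Pi$ have mass $r\lambda/n$ at each $-y_j$, and set $Y^\eps_t=X_{\eps t}$. Then $k_\eps=1$ and
$$
(L_\eps-1)w-\A w=\tfrac\eps2w''+\eps\mu_1w'{\bf 1}_{\{x<0\}} .
$$
The drift and the jump measure of $Y^\eps$ stay bounded, so the family approximates $\A$ as $\mu_2\to\infty$. Proposition \ref{stable} applies again.
\end{proof}

The two theorems identify exactly the drifts for which one-sidedness is insensitive to the jumps.

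\begin{corollary}
Let $\mu_1<\mu_2$. The problem is one-sided for every $r>0$ and every $\Pi$ without upward jumps if and only if
$$
0\le\mu_1<\mu_2\le\mu_1+\tfrac12 .
$$
For no pair $\mu_1<\mu_2$ is it one-sided for every $r>0$ and every $\Pi$.
\end{corollary}

\begin{remark}
Atoms are not essential in Theorem \ref{main2}. Replace each atom of the jump measure of $Y^\eps$ by a smooth symmetric density of width $\eps$, with the same mass and centre. This changes $L_\eps w$ by $O(\eps)$, so (\ref{approx}) still holds. Thus $\Pi$ may be taken with a smooth, compactly supported density, and the monotonicity in {\rm(B)} cannot be replaced by smoothness.
\end{remark}

\begin{remark}
Our construction gives any finite number of bubbles. We have not decided whether a single problem can have infinitely many. Nor have we found the smallest break that allows two bubbles under {\rm(A)} with $\mu_1\ge0$. By Theorems \ref{main1} and \ref{main2}(ii), the infimum of such breaks is finite and at least $1/2$.
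\end{remark}

\end{document}
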